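# Exact Posterior Sampling for Right Censored Data Under Mixtures of Dirichlet Process Priors: A Proof by Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that lifetimes are subject to noninformative right censoring, and that their distribution is given a mixture of Dirichlet process priors with absolutely continuous base measures. Doss and Huffer showed that the posterior of the mixing parameter then has a product form, and that this parameter and the lifetimes can be sampled exactly. Their derivation uses sequential importance sampling and a limit in which intervals shrink to points. We give a proof that uses neither. When the Pólya urn is written in terms of independent variables, the data constrain each variable separately, so the theorem becomes Bayes' formula for independent censored observations from a parametric model. The proof covers tied observations, a precision that depends on the mixing parameter, and general nested censoring sets.

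## 1 Introduction

Let $X_1,\dots,X_n$ be iid lifetimes with distribution $F$, and suppose that all we learn about $X_i$ is a set $A_i$ containing it. Under right censoring, $A_i$ is a point or a half-line. We take the prior on $F$ to be a mixture of Dirichlet processes (Ferguson 1973, Antoniak 1974): a parameter $\theta$ has distribution $\nu$, and given $\theta$, $F$ is a Dirichlet process with parameter measure $\alpha_\theta$. The problem is to find the posterior of $\theta$ and $\mathbf X=(X_1,\dots,X_n)$. The obstacle is that the lifetimes are dependent given $\theta$, and a censored lifetime may be tied with others in many ways.

For a single Dirichlet process and right censored data, the Bayes estimate of $F$ was found by Susarla and Van Ryzin (1976), and Ferguson and Phadia (1979) treated priors neutral to the right. Doss and Huffer (2003, Section 2.1) obtained an exact sampler for mixtures. They noticed that when the sets are nested, one can tell from the data whether an earlier lifetime lies in a later set, and they used this to make the weights in the importance sampler of Kong, Liu, and Wong (1994) constant. This is the main theoretical result of their paper, and the one proved here; their Markov chain results are not our subject. In related work, Garibaldi and Viarengo (2012) derive an exact predictive recursion for the Dirichlet process by taking the censored times in decreasing order, and Ng, Tang, Tian, and Tan (2009) treat nested incomplete categorical data.

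Our proof combines the observation of Doss and Huffer with a known description of the Pólya urn, in which each individual independently either takes a fresh value or points to a predecessor. That description underlies the Chinese restaurant construction of Dubins and Pitman (see Pitman 2006, Section 3.1), and it is the "customer assignment" representation of Dahl (2008) and Blei and Frazier (2011). What we add is that nested data form a *rectangle* in these independent coordinates, and that the theorem follows directly from this.

Section 2 states and proves the theorem, and then specializes it to right censoring. Section 3 compares the proof with earlier arguments.

## 2 The Algorithm

Let $\nu$ be a probability measure on $\Theta\subset R^p$, and let $\alpha_\theta=M_\theta H_\theta$. Here $M_\theta\in(0,\infty)$ is measurable in $\theta$, and the distribution $H_\theta$ has a Lebesgue density $h_\theta(x)$ that is measurable in $(\theta,x)$. For a finite measure $\pi$ with $\pi(B)>0$, write $\pi_B=\pi(\,\cdot\cap B)/\pi(B)$.

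The proof needs one fact about the Dirichlet process (Ferguson 1973, Blackwell and MacQueen 1973): given $\theta$, the lifetimes are exchangeable, and

$$
\mathcal L(X_i\mid\theta,X_1,\dots,X_{i-1})=\frac{\alpha_\theta+\sum_{j<i}\delta_{X_j}}{M_\theta+i-1}. \tag{2.1}
$$

Censoring is noninformative in the usual sense. Each subject has a fixed partition of $R$ into singletons and countably many larger Borel sets, and $A_i$ is the member of the $i$th partition that contains $X_i$. For right censoring at $c_i$, the only larger set is $(c_i,\infty)$. Observation $i$ is *uncensored* if $A_i$ is a singleton $\{t_i\}$, and *censored* otherwise. Random censoring times independent of $(\theta,F,\mathbf X)$ are handled by conditioning on them, since the posterior found below depends only on the sets $A_i$.

The data are *nested* if the subjects can be labelled so that

$$
A_j\subseteq A_i\quad\text{or}\quad A_j\cap A_i=\emptyset\qquad\text{whenever } j<i. \tag{2.2}
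$$

For nested data we choose such a labelling, by any measurable rule depending on the data. Put

$$
J_i=\{j<i: A_j\subseteq A_i\},\qquad D=\{i:\ i\text{ is uncensored and }J_i=\emptyset\}.
$$

Thus $D$ marks the first occurrence of each distinct uncensored value. Define

$$
L(\theta)=\prod_{i\in D}\frac{M_\theta h_\theta(t_i)}{M_\theta+i-1}\ \prod_{i\notin D}\frac{\alpha_\theta(A_i)+|J_i|}{M_\theta+i-1}. \tag{2.3}
$$

**Theorem 1** *In this model, for almost every nested data set, $0<\int L\,d\nu<\infty$ and the following steps produce a draw from the posterior of $(\theta,\mathbf X)$.*

1. *Draw $\theta$ from the probability measure $\xi(d\theta)\propto L(\theta)\,\nu(d\theta)$.*
2. *For $i=1,\dots,n$ in turn, set $X_i=t_i$ if $i$ is uncensored, and otherwise draw $X_i\sim\big(\alpha_\theta+\sum_{j<i}\delta_{X_j}\big)_{A_i}$.*

*In particular, $\xi$ is the posterior of $\theta$, and independent repetitions give an exactly iid sample from the joint posterior.*

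"Almost every" refers to the marginal law of the data, as it does for any conditional distribution. A data set of positive probability is never exceptional.

### 2.1 The Pólya Urn in Independent Coordinates

Adjoin to $R$ new symbols $e_1,\dots,e_n$, where $e_j$ means "copy subject $j$." Given $\theta$, draw *independent* variables

$$
Z_i\sim Q_i^\theta=\frac{\alpha_\theta+\sum_{j<i}\delta_{e_j}}{M_\theta+i-1},
\qquad\text{and set}\qquad
X_i=\begin{cases}Z_i&\text{if }Z_i\in R,\\ X_j&\text{if }Z_i=e_j.\end{cases} \tag{2.4}
$$

These $X_i$ satisfy (2.1), so we may take them to be the lifetimes.

**Lemma 1** *Let $A_1,\dots,A_n$ be fixed sets satisfying (2.2), and let $B_i=A_i\cup\{e_j:j\in J_i\}$. Then $X_i\in A_i$ for all $i$ if and only if $Z_i\in B_i$ for all $i$.*

*Proof.* Suppose that $X_j\in A_j$ for all $j<i$. By (2.2),

$$
\text{for } j<i,\qquad X_j\in A_i\iff j\in J_i. \tag{2.5}
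$$

Hence $X_i\in A_i$ if and only if $Z_i\in B_i$. Both implications follow by induction on $i$. ∎

So the data amount to censored observations of the independent variables $Z_i$. The usual likelihood for such observations has a density factor for each exact value and a probability $Q_i^\theta(B_i)$ for each of the others, and this is (2.3). We now write out Bayes' formula, allowing for ties and for the fact that the labelling depends on the data.

### 2.2 Proof of Theorem 1

Let the *pattern* of a nested data set consist of the labelling, the sets $J_i$, and the censored indices with their sets $A_i$. The pattern is a function of the data with countably many values, so it suffices to work on the event $E$ that it has one given value. The labelling is then a fixed permutation, and by exchangeability we may use (2.4) for the relabelled lifetimes. Data sets with this pattern are indexed by their distinct uncensored values $\mathbf t=(t_i)_{i\in D}$, which range over a Borel set $G\subseteq R^D$.

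Discard the event that two real-valued $Z_i$'s are equal, which is null because $H_\theta$ has no atoms. If $i\notin D$ is uncensored, then $B_j=\{t_i\}$ for some $j\in D$, so Lemma 1 remains true when $t_i$ is deleted from $B_i$. Make these deletions. The sets $B_i$, $i\notin D$, now depend only on the pattern, and Lemma 1, applied for each $\mathbf t\in G$, gives

$$
E=\{\mathbf Z_D\in G\}\cap\{Z_i\in B_i\text{ for all }i\notin D\},\qquad \mathbf t=\mathbf Z_D\ \text{ on }E,
$$

where $\mathbf Z_D=(Z_i)_{i\in D}$. By independence, the joint law of $\mathbf t$, $\theta$ and $(Z_i)_{i\notin D}$, restricted to $E$, is

$$
\nu(d\theta)\prod_{i\in D}Q_i^\theta(dt_i)\prod_{i\notin D}I(z_i\in B_i)\,Q_i^\theta(dz_i)
\;=\;d\mathbf t\cdot L(\theta)\,\nu(d\theta)\cdot\prod_{i\notin D}(Q_i^\theta)_{B_i}(dz_i),\qquad \mathbf t\in G. \tag{2.6}
$$

(The right side is read as zero where $L(\theta)=0$, and $d\mathbf t$ is a unit mass if $D$ is empty.)

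The posterior can be read from the right side of (2.6). The density of $\mathbf t$ on $E$ is $\int L\,d\nu$, which is therefore positive and finite at almost every observed $\mathbf t$. Given $\mathbf t$, the parameter $\theta$ has law $\xi$. Given $\mathbf t$ and $\theta$, the $Z_i$, $i\notin D$, are independent with laws $(Q_i^\theta)_{B_i}$.

Finally apply the copying rule in (2.4). By Lemma 1 every $X_i$ lies in $A_i$, so an uncensored $X_i$ equals $t_i$. For censored $i$, the law of $X_i$ given the data, $\theta$ and $X_1,\dots,X_{i-1}$ is proportional to $\alpha_\theta(\,\cdot\cap A_i)+\sum_{j\in J_i}\delta_{X_j}$. By (2.5), this is the law in Step 2. ∎

### 2.3 Right Censored Data

Let each $A_i$ be $\{T_i\}$ or $(T_i,\infty)$. Label the subjects by decreasing $T_i$, with censored subjects first in case of a tie. A half-line then contains every earlier set, so that $|J_i|=i-1$ for censored $i$. A singleton is equal to or disjoint from each earlier set. Thus (2.2) always holds. For a repeated uncensored value, the numerator in (2.3) is $|J_i|$, which is free of $\theta$. Writing $k=|D|$, we obtain the following.

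**Corollary 1** *For right censored data labelled in this way, Theorem 1 holds with*

$$
\xi(d\theta)\ \propto\ \frac{M_\theta^{\,k}\,\Gamma(M_\theta)}{\Gamma(M_\theta+n)}\ \prod_{i\in D}h_\theta(T_i)\prod_{i\text{ censored}}\big(i-1+M_\theta\bar H_\theta(T_i)\big)\ \nu(d\theta), \tag{2.7}
$$

*where $\bar H_\theta(t)=H_\theta((t,\infty))$.*

When $M_\theta\equiv M$ the first factor is constant. Then (2.7) is formula (2.19) of Doss and Huffer, and Step 2 is their scheme (2.11). They note that a formula also exists for nonconstant $M_\theta$, and refer to a technical report for it.

To obtain a posterior draw of $F$ as well, follow Step 2 with a Dirichlet process with parameter $\alpha_\theta+\sum_i\delta_{X_i}$. This is the law of $F$ given $(\theta,\mathbf X)$ (Ferguson 1973), and the data are a function of $\mathbf X$.

### 2.4 The Exponential Model with a Gamma Prior

Suppose that the data are right censored with all $T_i\ge0$, that $M_\theta\equiv M$ and $h_\theta(t)=\theta e^{-\theta t}$ for $t \ge 0$, and that $\nu$ is gamma with shape $a$ and rate $b$. Doss and Huffer show that Step 1 can then be done by rejection, with rejection probability as small as desired. They use convexity to build a piecewise linear bound on a logarithm. Monotonicity alone is enough.

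By (2.7), $\xi$ has density proportional to $fg$, where

$$
g(\theta)=\prod_{i\ge2,\ i\text{ censored}}\Big(1+\frac{Me^{-\theta T_i}}{i-1}\Big)
$$

and $f$ is the gamma density with shape $a+k$ and rate $b+\sum_{i\in D}T_i+T_1\,I(1\text{ is censored})$. The function $g$ is nonincreasing, and $0\le\log g\le M(1+\log n)$.

Given $\epsilon>0$, round $\log g$ up to a multiple of $\epsilon$ and call the result $\log\bar g$. Then $\bar g$ is a step function with at most $2+M(1+\log n)/\epsilon$ steps, so $f\bar g$ is proportional to a finite mixture of truncations of the single density $f$. Propose $\theta$ from this mixture and accept it with probability $g(\theta)/\bar g(\theta)$. An accepted value has law $\xi$, and the acceptance probability exceeds $e^{-\epsilon}>1-\epsilon$.

## 3 Comparison of the Proofs

The simplest earlier derivation of Theorem 1 that we know is that of Doss and Huffer. It shares with ours the urn formula (2.1) and the observation (2.5). It then takes three further steps, none of which is needed here.

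First, it invokes the weighting identity of sequential importance sampling, to relate a chain of dependent imputations to the posterior. Lemma 1 replaces this with the fact that independent variables conditioned on a rectangle remain independent.

Second, it changes the proposal for $\theta$, checks that the corrected weights cancel, and infers from this that $\xi$ is the posterior. In (2.6), $\xi$ is simply prior times likelihood.

Third, it handles uncensored values by shrinking intervals to points inside the weights. To identify that limit with a conditional distribution, one needs a differentiation argument and a passage of the limit through the integral over $\theta$. In our coordinates no limit arises. The law of $\mathbf X$ has singular components on the diagonals, whereas each $Z_i$ has an ordinary density on $R$ and a tie is just an atom $e_j$. The bookkeeping with patterns serves to justify conditioning on null events after sorting the data, a point the earlier derivation leaves implicit. For data of positive probability it can be skipped, and Lemma 1 gives the theorem at once.

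We also make no use of Antoniak's formula for the law of $\theta$ given $\mathbf X$, of sums over configurations of ties, or of processes neutral to the right. As a by-product, (2.6) shows that the random draws in Step 2 need not be made in sequence: given $\theta$, all the $Z_i$ can be drawn simultaneously, and only the copying remains.
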